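# Certifying Coercivity and Global Optimality in Discretized PDE-constrained Optimization without Compactness

Claude

*Autonomous unpublished manuscript*

**Abstract** — Estimates of the control error rest on a second-order condition whose constant is usually unknown. We bound this constant, and the optimal value of a nonconvex problem, from below by their finite element counterparts. The state solves a coercive linear elliptic system with Dirichlet conditions on a Lipschitz polytope. The data are piecewise Lipschitz, and the controls lie in $L^2$ and obey pointwise constraints that are constant on the cells of a fixed mesh. We prove that the coercivity constant of a reduced Hessian on a cone of such controls is at least its discrete value minus $C|\log h|^{-1/26}$. No part of the Hessian has to be compact. For compact control sets the same bound holds for the global optimal value, with control in the leading coefficients and nonconvex costs of quadratic growth, even if no minimizer exists. This gives an estimate of the control error that assumes no second-order condition. The bounds involve global discrete minima, and $C$ is not evaluated. For the coercivity constant, an example shows that the exponent $1/26$ cannot be replaced by any number above $2$.

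**Keywords:** Finite elements, Optimal control, Second-order conditions, Guaranteed bounds, Microstructure

## 1. INTRODUCTION

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded Lipschitz polytope. A control $q\in Q=L^2(\Omega)^{n_Q}$ determines a state $u=S(q)\in V=H^1_0(\Omega)^{n_V}$ through

$$\int_\Omega\big(A(x,q)Du-b(x,q)\big)\cdot Dv\,dx=0\quad\forall v\in V,\qquad Dv:=(v,\nabla v).\tag{1.1}$$

With a set $Q_{ad}$ given by pointwise constraints, the optimization problem is

$$\inf_{q\in Q_{ad}}j(q),\qquad j(q):=\int_\Omega f(x,q,DS(q))\,dx.\tag{1.2}$$

On a mesh of size $h$, let $Q_{ad,h}$ consist of the piecewise constant admissible controls. Replacing $V$ by a Galerkin space $V_h$ defines $S_h$ and $j_h$.

Becker [4] derives an a posteriori estimator for the control error from the inequality

$$\frac\gamma2\|q-q_h\|_Q^2\le j(q_h)-j(q).\tag{1.3}$$

He assumes that $j''$ is coercive with constant $\gamma$ near the solution $q$, and that $q_h$ lies in this neighborhood. His algorithm estimates $\gamma$ by the smallest eigenvalue of the discrete Hessian. He also points out that his hypothesis does not use the constraints.

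To accept $q_h$ on these grounds, one must exclude better controls, and directions of smaller curvature, on scales below the mesh. If the Hessian is a positive multiple of the identity plus a compact operator, fine scales are harmless. The Stokes example of [4] is not of this type, and neither is control in the coefficients. There a competitor may concentrate at a corner or oscillate on arbitrarily many scales.

We bound the gain from all unresolved scales together. For the coercivity constant $\gamma$ on a cone and its discrete value $\gamma_h$, Theorem 4.1 gives

$$\gamma\ \ge\ \gamma_h-C|\log h|^{-1/26}.\tag{1.4}$$

For compact control sets, Theorem 5.1 gives

$$\inf_{Q_{ad}}j\ \ge\ \inf_{Q_{ad,h}}j_h-C|\log h|^{-1/26}.\tag{1.5}$$

The hypotheses, stated in Section 2, concern only the data. From (1.5) we obtain a version of (1.3) that needs neither of the two assumptions of [4]. The method also gives a rate for the finite element approximation of quasiconvex envelopes of coercive integrands with quadratic growth.

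Earlier certificates use additional structure. Semilinear problems are treated in [1,18], and operators with a Gårding inequality in [9]. The parameter-error estimator of [5] concerns finitely many controls and assumes coercivity. For the inf-sup constant of the divergence, which is a noncompact spectral problem, convergence is studied in [6], and Liu [15] gives verified bounds on polygons and rectangular polyhedra. With cone constraints, $\gamma$ is no longer a spectral quantity. For nonconvex problems, homogenization [2] describes the limit of minimizing sequences, and rates are known for particular wells [10] and for rank-one convex envelopes [3]. To our knowledge, no general rate was known in (1.4), in (1.5), or for quasiconvex envelopes.

The proof has three steps. On a random dyadic grid, the differential constraint becomes, up to a small error, a running cost for a martingale. This martingale control problem can then be truncated after a controlled number of steps. Finally, the truncated martingale is realized by nested periodic oscillations. The key to the truncation is that random translates of a weak oscillation can be superposed into a strong one on the same scale.

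Several tools are borrowed. Random grids come from [13,17], value functions for martingales from [8], and their smoothing from [14]. Haar expansions were applied to quasiconvexity in [16], and nested oscillations are standard in homogenization [2]. Near corners we use IMS localization [11]. A related reduction of linear spectral problems to local patches is given in [12].

### 1.1. Notation.

Functions are extended by zero. We write $\|\cdot\|$ for the $L^2$ norm, with a subscript for a subdomain, $\mathbb E$ for expectation, and $\langle y\rangle=(1+|y|^2)^{1/2}$. Constants $C,c>0$ depend only on the dimensions, on $\Omega$, $\mathcal T_0$, $M$, $\alpha$ below, and on shape regularity. No compactness argument enters them, so they can be traced through the proofs.

## 2. HYPOTHESES AND STRUCTURE OF THE OPTIMIZATION PROBLEM

Let $B\supset\overline\Omega$ be an open cube and $\Omega'=B\setminus\overline\Omega$. Let $\mathcal T_0$ be a conforming simplicial mesh of $B$ such that $\overline\Omega$ is a union of cells $K$. The distance from $x$ to the union of all $\partial K$ is denoted by $\delta(x)$.

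The mesh $\mathcal T_h$ is a conforming shape-regular refinement of $\mathcal T_0$ on $\Omega$, with largest diameter $h\le1/2$. The space $V_h$ is any closed subspace of $V$ containing the piecewise linear functions in $V$. The choice $V_h=V$ is allowed.

An integrand $g(x,y)$ belongs to $\mathcal G(M)$ if, for $x,x'$ in the same cell of $\mathcal T_0$,

$$|g(x,0)|\le M,\qquad |g(x,y)-g(x',y)|\le M\langle y\rangle^2|x-x'|,$$
$$|g(x,y)-g(x,y')|\le M(1+|y|+|y'|)|y-y'|.$$

This class is closed under pointwise infima.

Given nonempty closed sets $U_K\subset\mathbb R^{n_Q}$, let $Q_{ad}=\{q\in Q:\ q(x)\in U_K\text{ a.e. in each }K\}$. We always assume, with $\alpha>0$,

$$\int_\Omega A(x,q)Dv\cdot Dv\,dx\ge\alpha\|Dv\|^2\quad\forall q\in Q_{ad},\ v\in V.\tag{A}$$

In addition we assume one of the following.

**(B)** The sets $U_K$ lie in the ball of radius $M$. On each cell, $A,b,f$ are continuous in all arguments. The functions $A,b$ are bounded by $M$ and $M$-Lipschitz in $x$, and $f(\cdot,q,\cdot)\in\mathcal G(M)$ for each $q$.

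**(C)** The sets $U_K$ are cones, not all equal to $\{0\}$. The matrix $A$ is independent of $q$, $b$ is linear in $q$, and $f$ is a quadratic form in $(q,Du)$. All coefficients are bounded by $M$ and $M$-Lipschitz on each cell.

Neither case requires convexity. In case (C), $j$ plays the role of a reduced Hessian, and we set

$$\gamma:=\inf_{p\in Q_{ad}\setminus\{0\}}\frac{j(p)}{\|p\|^2},\qquad\gamma_h:=\inf_{p\in Q_{ad,h}\setminus\{0\}}\frac{j_h(p)}{\|p\|^2}.\tag{2.1}$$

**Example 2.1.** Let the control act as a flux, $\Delta u=\operatorname{div}p$, and let the quadratic form $f$ involve $\nabla u$. The Hessian then contains singular integrals of order zero. For box constraints, each factor of $U_K$ is $\{0\}$, a half-line or $\mathbb R$, according to whether the constraint is strongly active, weakly active or inactive on $K$. Active sets that $\mathcal T_0$ does not resolve must be treated by enlarging the cone.

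**Example 2.2.** Let $U_K$ be a finite list of nondegenerate elastic materials in a clamped body, and let $u$ collect the displacements for several loads. Korn's inequality gives (A). Hypothesis (B) covers compliance, tracking of displacements or stresses, and material prices. Such problems often have no minimizer [2].

**Remark 2.1.** If $V_h=V$, then $\gamma\le\gamma_h$ and $\inf j\le\inf j_h$. For fixed $\mathcal T_h$ and spaces $V_h$ exhausting $V$, Céa's lemma gives $j_h\to j$ uniformly on compact sets of discrete controls. Hence the lower bounds (1.4) and (1.5) come arbitrarily close to the exact values with finite-dimensional spaces.

We now fix the parameters. Let $n$ be the largest integer with

$$2^Lh\le n^{-6},\qquad L:=3n^{13},\qquad\text{and set}\quad m:=n^{12},\quad\tau:=n^{-1/2}.\tag{2.2}$$

Then $\tau\le C|\log h|^{-1/26}$. The quantities compared in (1.4) and (1.5) are bounded by $C$. We may therefore assume throughout that $h$ is small, so that $n$ exceeds any given constant.

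A *field* is a triple $w=(p,\xi,\sigma)\in L^2(B)^N$, whose components stand for $q$, $Du$ and $ADu-b$. It is *simple* if it is constant on the cubes of some translate of the grid $2^{-L}\mathbb Z^d$. Let $\Pi$ be the $L^2$-orthogonal projection onto $DH^1(\mathbb R^d)^{n_V}$, and put

$$Hw:=(0,(I-\Pi)\xi,\Pi\sigma).$$

Then $H$ is an orthogonal projection and a Fourier multiplier. Its symbol $\mu(\zeta)$ is a smooth symbol of order zero, since the symbol of $\Pi$ projects onto the vectors $(a,2\pi i\,a\otimes\zeta)$. Using the vectors $(0,a\otimes\zeta)$ instead gives the principal part $\mu_0$, which is homogeneous of degree zero. With $\mu_0(0):=0$,

$$|\mu(\zeta)-\mu_0(\zeta)|\le\frac C{\langle\zeta\rangle},\qquad|\mu_0(\nu)-\mu_0(\zeta)|\le C\Big(\frac{|\nu-\zeta|}{|\zeta|}\Big)^{1/2}.\tag{2.3}$$

The defect of a field with respect to $q\in Q_{ad}$ is defined by

$$e(q,w)^2:=\|\sigma-A(\cdot,q)\xi+b(\cdot,q)\|_\Omega^2+\|\xi\|_{\Omega'}^2+\|Hw\|^2.$$

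We write $e_0(q,w)$ for the same quantity with $b$ omitted.

**Proposition 2.1.** *Let $q\in Q_{ad}$.*

*(i) There is a field with $p=q$, $\xi=DS(q)$, $e(q,w)=0$ and $\|w\|\le C(\|q\|+\|b(\cdot,q)\|)$.*

*(ii) Every field satisfies $\|\xi-DS(q)\|_\Omega\le Ce(q,w)$ and $\|\xi\|_\Omega\le Ce_0(q,w)$.*

*(iii) Let $w$ be simple, and let $\bar w$ be its cellwise mean on $\mathcal T_h$. Then*

$$\inf_{v\in V_h}\|\xi-Dv\|_\Omega\le C\big(\|\xi\|_{\Omega'}+\|Hw\|+n^{-2}\|w\|\big),\tag{2.4}$$

$$\|w-\bar w\|_\Omega\le Cn^{-2}\|w\|,\qquad\|\xi-DS_h(q)\|_\Omega\le C\big(e(q,w)+n^{-2}\|w\|\big).\tag{2.5}$$

**Proof.** Stein's operator $\mathcal E$ extends functions from $\Omega'$ to $\mathbb R^d$, boundedly in both $H^1$ and $H^2$ [21]. For $v\in H^1(\mathbb R^d)^{n_V}$, the function $\mathcal Pv:=(v-\mathcal E(v|_{\Omega'}))|_\Omega$ belongs to $V$.

(i) Put $\sigma=A\xi-b$ on $\Omega$. On $\Omega'$ put $\sigma=Dv_0$, where $v_0$ is the Riesz representative in $H^1(\Omega')$ of $v\mapsto-\int_\Omega\sigma\cdot D\mathcal Ev$. Then $\int\sigma\cdot Dv=\int_\Omega\sigma\cdot D\mathcal Pv=0$ for all $v\in H^1(\mathbb R^d)^{n_V}$. Hence $Hw=0$.

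(ii) Write $\Pi\xi=Dv$. Then

$$\|\xi-D\mathcal Pv\|_\Omega\le C(\|\xi\|_{\Omega'}+\|Hw\|).\tag{2.6}$$

Moreover $|(\sigma,Dz)|\le\|Hw\|\|Dz\|$ for $z\in V$. Thus $\mathcal Pv$ solves (1.1) up to a residual of norm $Ce(q,w)$, and (A) gives the first estimate. The second is the case $b=0$.

(iii) A simple field satisfies $\|w(\cdot+z)-w\|^2\le C2^L|z|\|w\|^2$. Hence its frequencies above $2^Ln^4$ have norm at most $Cn^{-2}\|w\|$. Remove these frequencies from $v$ to obtain $v'$. Then $\|v-v'\|_{H^1}\le Cn^{-2}\|w\|$ and $\|\mathcal Pv'\|_{H^2}\le C2^Ln^4\|w\|$.

The Scott–Zhang interpolant [20] of $\mathcal Pv'$ lies in $V_h$ and has $H^1$ error at most $Ch\|\mathcal Pv'\|_{H^2}$. With (2.2) and (2.6) this proves (2.4). Céa's lemma and (ii) give the second part of (2.5).

Finally, $w=\bar w$ except on cells within distance $h$ of the faces of the cubic grid. On these cells $|w|^2$ has integral at most $C2^Lh\|w\|^2$. $\square$

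## 3. REDUCTION TO FINITELY MANY SCALES

In this section we study, for $g\in\mathcal G(M)$, the functional

$$F(w):=\int_Bg(x,w)\,dx+\|Hw\|^2.\tag{3.1}$$

Let $Y=[0,1)^d$, regarded as a torus. Let $\mathcal V$ be the space of functions $Y\to\mathbb R^N$ that have mean zero and are constant on the dyadic subcubes of side $2^{-n}$. For $v\in L^2(Y)^N$, the periodic counterpart of $\|Hw\|^2$ is

$$\mathsf c(v):=\sum_{\nu\in\mathbb Z^d}|\mu_0(\nu)\hat v(\nu)|^2\le\|v\|^2.$$

Given $x_0\in Y$, the cubes of the grid $x_0+2^{-l}\mathbb Z^d$ are said to have *level* $l$. Averaging over them is denoted by $E_l$. For a cube $R$ of level $l$, let $w_R\in\mathcal V$ be the restriction of $(E_{l+n}-E_l)w$ to $R$, rescaled to $Y$.

**Lemma 3.1.** *For every field $w$ there are $x_0\in Y$ and an integer $k\in(7n,8n]$ such that*

$$\|HE_kw\|^2+\sum_{l\in k+n\mathbb N_0}\ \sum_{R\text{ of level }l}|R|\,\mathsf c(w_R)\le\|Hw\|^2+\frac Cn\|w\|^2.\tag{3.2}$$

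**Proof.** We average the left side over $x_0$ and $k$. Let $T$ be the orthogonal projection onto $\mathcal V$, and put $e_\zeta(t)=e^{2\pi i\zeta\cdot t}$. By Plancherel's theorem, the mean over $x_0$ of the inner sum is

$$\int_{\mathbb R^d}\mathsf c\big(Tw(x+2^{-l}\cdot)\big)\,dx=\int_{\mathbb R^d}\mathsf c\big(Te_{2^{-l}\zeta}\,\hat w(\zeta)\big)\,d\zeta.$$

Let $a$ be a unit vector. For all $\zeta$ we have $\|Te_\zeta a\|\le C\min(|\zeta|,2^n/|\zeta|)$. For $1\le|\zeta|<2^n$ we have

$$\|Te_\zeta a-e_\zeta a\|\le C\big(|\zeta|^{-1}+2^{-n}|\zeta|\big),\qquad\big|\mathsf c(e_\zeta a)-|\mu_0(\zeta)a|^2\big|\le C|\zeta|^{-1/2}.$$

The last bound follows from (2.3), because the numbers $|\hat e_\zeta(\nu)|^2\le C\prod_i\langle\nu_i-\zeta_i\rangle^{-2}$ sum to one.

So $\mathsf c(Te_{2^{-l}\zeta}a)$ equals $|\mu_0(\zeta)a|^2$ if $2^l\le|\zeta|<2^{l+n}$, and zero otherwise, up to errors whose absolute sum over all $l$ is at most $C$. Each $l$ occurs for at most one $k$. The mean of the double sum over $x_0$ is therefore

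$$\int_{|\zeta|\ge2^k}|\mu_0\hat w|^2\,d\zeta+r_k,\qquad\sum_k|r_k|\le C\|w\|^2.$$

For the first term, let $w^k$ be the part of $w$ with $|\zeta|<2^k$, and put $z=E_kw-w^k$. The mean of the projection $E_k$ over $x_0$ has the symbol $s(2^{-k}\zeta)$, where $s(\zeta)=\prod_i(\sin(\pi\zeta_i)/\pi\zeta_i)^2$. It follows that $\mathbb E\|z\|^2$ and $|\mathbb E(Hw^k,z)|$ are both at most

$$\int\big|s-\mathbf 1_{\{|\cdot|<1\}}\big|(2^{-k}\zeta)\,|\hat w(\zeta)|^2\,d\zeta.$$

Since $|s-\mathbf 1_{\{|\cdot|<1\}}|(\zeta)\le C\min(|\zeta|,1/|\zeta|)^2$, these integrals sum over $k$ to at most $C\|w\|^2$. Thus $\mathbb E\|HE_kw\|^2=\|Hw^k\|^2+r_k'$ with $\sum_k|r_k'|\le C\|w\|^2$. Replace $\mu_0$ by $\mu$ using (2.3), and average over the $n$ values of $k$. $\square$

The double sum in (3.2) is the running cost of a martingale. We now describe such martingales with finitely many steps.

A *strategy with $i$ steps* consists of a function $v\in\mathcal V$ and, for each of the $2^{nd}$ subcubes of $Y$, a strategy with $i-1$ steps. A strategy with no steps is empty. To run a strategy, draw $t\in Y$ uniformly, record $v(t)$, and continue with the strategy of the subcube containing $t$. Its *outcome* $X$ is the sum of the recorded values. Its *cost* $\kappa$ is the expected sum of $\mathsf c(v)$ over the functions used.

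**Lemma 3.2.** *Let $0\le k\le8n$. On finitely many cubes $R\subset B$ of level $k$, let values $y_R$ and strategies with $m$ steps be given, with outcomes $X_R$ and costs $\kappa_R$. Put $w_1=\sum_Ry_R\mathbf 1_R$. Then there is a simple field $w'$, supported on these cubes and distributed on $R$ like $y_R+X_R$, with*

$$\Big|\|Hw'\|^2-\|Hw_1\|^2-\sum_R|R|\kappa_R\Big|\le n^{-4}\|w'\|^2.\tag{3.3}$$

**Proof.** We describe one step, taking $x_0=0$. Suppose the current field $u$ is constant on the cubes $R$ of level $l$. Let $v_R$ be the first function of the strategy attached to $R$. With $P=2^{l+n}$, set $z(x)=v_R(Px)$ on $R$. Then $z\perp u$, and $u+z$ is constant on the cubes of level $l+2n$. Each of these inherits the strategy of the corresponding subcube of $Y$.

Define $z^\sharp$ like $z$, from the periodic functions with Fourier coefficients $\mu_0(\nu)\hat v_R(\nu)$. We claim that

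$$\|Hz-z^\sharp\|\le C2^{-n/4}\|z\|.\tag{3.4}$$

It suffices to prove the corresponding statement for $\Pi$ and one component of the state. The relevant block of $v_R$ can be written as

$$(v_0,0)+(0,\nabla\phi)+(0,\operatorname{div}\Phi),$$

where $v_0$ has mean zero, $\Phi$ is skew-symmetric, and the periodic potentials have $H^1$ norms at most $C\|v_R\|$. The principal part of $\Pi$ keeps only the middle term.

Choose a cutoff $0\le\vartheta\le1$ that vanishes on $\partial R$, equals one outside the outermost $\lceil2^{n/2}\rceil$ layers of periods, and satisfies $|\nabla\vartheta|\le CP2^{-n/2}$. Up to errors of size $C2^{-n/4}\|z\|_R$ in $L^2(R)$, the rescaled second and third terms equal

$$D\big(P^{-1}\vartheta\,\phi(P\cdot)\big)\in\operatorname{range}\Pi\qquad\text{and}\qquad\big(0,\operatorname{div}(P^{-1}\vartheta\,\Phi(P\cdot))\big)\in\ker\Pi.$$

The first terms have mean zero on every period. By Poincaré's inequality, the image of their sum under $\Pi$ has norm at most $CP^{-1}\|z\|$. This proves (3.4).

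Since $(z^\sharp,u)=0$ and $(z^\sharp,z)=\sum_R|R|\mathsf c(v_R)$, we obtain

$$\Big|\|H(u+z)\|^2-\|Hu\|^2-\sum_R|R|\mathsf c(v_R)\Big|\le C2^{-n/4}\|u+z\|^2.$$

The norm of the field does not decrease in any step. After $m$ steps the level is $k+2nm\le L$, and the total error is at most $Cm2^{-n/4}\|w'\|^2\le n^{-4}\|w'\|^2$. $\square$

The next lemma shows that more than $m$ steps gain little. For $g\in\mathcal G(M)$ independent of $x$, define

$$\varphi_i(y):=\inf\{\mathbb E\,g(y+X)+\kappa\},$$

the infimum being taken over strategies with $i$ steps. These functions are upper semicontinuous. They satisfy $\varphi_{i+1}\le\varphi_i\le\varphi_0=g$ and

$$\varphi_{i+1}(y)\le\int_Y\varphi_i(y+v)+\mathsf c(v)\qquad\forall v\in\mathcal V.\tag{3.5}$$

Let $G$ be an $N\times N$ matrix and $G'$ a vector, all entries being independent standard Gaussians. Put $Zy:=y+n^{-1}(Gy+G')$.

**Lemma 3.3.** *Suppose that $\varphi_m(y)\ge-Cn\langle y\rangle^2$ for all $y$. Then there is a smooth function $\psi$ with bounded second derivatives such that, for all $y\in\mathbb R^N$ and $v\in\mathcal V$,*

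$$\mathbb E\,\varphi_m(Zy)\le\psi(y)\le g(y)+\frac Cn\langle y\rangle^2,\tag{3.6}$$

$$\psi(y)\le\int_Y\psi(y+v)+\mathsf c(v)+\frac Cn\|v\|^2.\tag{3.7}$$

**Proof.** Put $\psi_0=m^{-1}\sum_{i=0}^{m-1}\varphi_i$ and $\psi(y)=\mathbb E\,\psi_0(Zy)$. Then (3.6) follows from $\varphi_m\le\psi_0\le g$. Averaging (3.5) over $i$ gives

$$\psi_0(y)\le\int_Y\psi_0(y+v)+\mathsf c(v)+\frac{\varphi_0(y)-\varphi_m(y)}m.$$

Apply this to $Zy$ and $v+n^{-1}Gv\in\mathcal V$, and take expectations:

$$\psi(y)\le\int_Y\psi(y+v)+\mathsf c(v)+Cn^{-2}\|v\|^2+Cn^{-11}\langle y\rangle^2.\tag{3.8}$$

The last term cannot be summed over infinitely many scales, so we have to remove it.

We first bound the Taylor remainder of $\psi$. The vector $Zy$ is Gaussian with mean $y$ and covariance $n^{-2}\langle y\rangle^2I$, and $|\psi_0(y)|\le Cn\langle y\rangle^2$. Differentiating the density gives $|\nabla^2\psi|\le Cn^3$ and $|\nabla^3\psi(y)|\le Cn^4/\langle y\rangle$.

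If a function $\Theta$ satisfies $|\Theta|\le\Lambda$ and $|\nabla\Theta(y)|\le\Lambda/\langle y\rangle$, then $|\Theta(y+z)-\Theta(y)|\le4\Lambda|z|/\langle y\rangle$. This follows by distinguishing whether $|z|\le\langle y\rangle/2$. Applied to $\nabla^2\psi$, it shows that

$$\Psi(y,z):=\psi(y+z)-\psi(y)-\nabla\psi(y)\cdot z$$

satisfies $|\nabla_y\Psi(y,z)|\le Cn^4|z|^2/\langle y\rangle$. Applied to $\Psi(\cdot,z)$, it then gives

$$|\Psi(y+y',z)-\Psi(y,z)|\le Cn^4|z|^2\,|y'|/\langle y\rangle.\tag{3.9}$$

Now fix $y$ and $v\ne0$, and let $J=\lceil n^{-10}\langle y\rangle^2/\|v\|^2\rceil$. Take independent uniform points $t_1,\dots,t_J$ of the grid $2^{-n}\mathbb Z^d\cap Y$, and set

$$v^*:=\sum_{i=1}^Jv(\cdot+t_i)\in\mathcal V.$$

The summands are independent and centered, and $\mathsf c$ is invariant under translations. Therefore $\mathbb E\,\mathsf c(v^*)=J\mathsf c(v)$ and $\mathbb E\|v^*\|^2=J\|v\|^2$.

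At each point of $Y$, the partial sums $S_i$ form a random walk whose increments are distributed like $v$. For $i<J$ we have $\mathbb E|S_i|\le n^{-5}\langle y\rangle$. By (3.9),

$$\mathbb E\int_Y\psi(y+v^*)-\psi(y)=\sum_{i=0}^{J-1}\mathbb E\int_Y\Psi(y+S_i,v(t))\,dt\le J\int_Y\Psi(y,v)+\frac CnJ\|v\|^2.$$

Insert $v^*$ into (3.8) and take expectations. The last term there is at most $Cn^{-1}J\|v\|^2$. Since $\int_Y\Psi(y,v)=\int_Y\psi(y+v)-\psi(y)$, division by $J$ gives (3.7). $\square$

**Theorem 3.1.** *Let $g\in\mathcal G(M)$, and let $n$ be sufficiently large. Suppose that*

$$\int_Rg(x,w)\,dx+\|Hw\|^2\ge\frac1n\|w\|^2-M|R|\tag{3.10}$$

*whenever $R$ is a cube inside a cell of $\mathcal T_0$ and $w$ is a simple field supported in $R$. Then for every field $w$ that vanishes on $\{\delta<2^{-6n}\}$ there is a simple field $w'$ with*

$$F(w')\le F(w)+\frac Cn\big(1+\|w\|^2\big).$$

**Proof.** Take $x_0$ and $k$ from Lemma 3.1. Consider the cubes $R$ of level $k$ on which $w$ does not vanish, and let $\omega$ be their union. Each of them lies inside one cell of $\mathcal T_0$. Let $g_R$ be $g$ with $x$ frozen at the center of $R$, so that $|g-g_R|\le C2^{-7n}\langle y\rangle^2$ on $R$. Denote the value functions of $g_R$ by $\varphi_{i,R}$.

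We first check the hypothesis of Lemma 3.3. Realize any strategy with $m$ steps on the single cube $R$, with $y_R=0$. By (3.3) and (3.10),

$$\mathbb E\,g_R(X)+\kappa\ge\frac1{2n}\mathbb E|X|^2-C.$$

The Lipschitz bound for $g_R$ and Young's inequality give, for every $y$,

$$\mathbb E\,g_R(y+X)+\kappa\ge\frac1{4n}\mathbb E|X|^2-Cn\langle y\rangle^2.\tag{3.11}$$

So Lemma 3.3 provides functions $\psi_R$.

Apply (3.7) on every subcube $R'\subset R$ with level in $k+n\mathbb N_0$, taking for $y$ the mean of $w$ on $R'$ and $v=w_{R'}$. Multiply by $|R'|$ and sum. The terms with $\psi_R$ telescope, the increments are orthogonal, and $E_lw\to w$ in $L^2$. Together with (3.2) and (3.6) this gives, for $w_0=E_kw$,

$$\|Hw_0\|^2+\sum_R|R|\,\psi_R(w_0|_R)\le\|Hw\|^2+\int_\omega g(x,w)\,dx+\frac Cn(1+\|w\|^2).$$

Put $w_1=\mathbf 1_\omega Zw_0$. The perturbation $w_1-w_0$ is centered, and its mean square norm is at most $Cn^{-2}(1+\|w\|^2)$. By the first inequality in (3.6), some value of $(G,G')$ therefore satisfies

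$$\|Hw_1\|^2+\sum_R|R|\,\varphi_{m,R}(w_1|_R)+\frac1n\|w_1\|^2\le\|Hw\|^2+\int_\omega g(x,w)\,dx+\frac Cn(1+\|w\|^2).\tag{3.12}$$

On each $R$ choose a strategy that attains $\varphi_{m,R}(w_1|_R)$ up to $1/n$, and let $w'$ be the field from Lemma 3.2. Since $\varphi_{m,R}\le g_R$, (3.11) gives $\|w'\|^2\le Cn^2(1+\|w_1\|^2)$. The error in (3.3) and the error from freezing $x$ are thus together at most $n^{-1}(1+\|w_1\|^2)$. Both $w$ and $w'$ vanish outside $\omega$, and the assertion follows from (3.12). $\square$

## 4. THE CASE OF CONE CONSTRAINTS

Theorem 3.1 excludes fields that concentrate on faces, edges or vertices of $\mathcal T_0$. Such fields can determine $\gamma$. We cut them into pieces by nonnegative multipliers, which preserve cones, and then enlarge the pieces.

Let $\beta(t)=\cos(\pi t/2)$ for $|t|\le1$ and $\beta(t)=0$ otherwise. For $i\ge3$ define

$$\theta_i(x):=\beta\big(\max\{3,n^{-1}\log_2(1/\delta(x))\}-i\big).$$

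Then $\sum_i\theta_i^2=1$ almost everywhere. The function $\theta_3$ vanishes for $\delta\le2^{-4n}$ and equals one for $\delta\ge2^{-3n}$. For $i\ge4$, $\theta_i$ is supported where $2^{-(i+1)n}\le\delta\le2^{-(i-1)n}$. With $\rho_i=2^{-(i-2)n}$, let $(\chi_\iota)$ be the family consisting of $\theta_3$ and the functions

$$\theta_i(x)\prod_{l=1}^d\beta(x_l/\rho_i-\nu_l),\qquad i\ge4,\quad\nu\in\mathbb Z^d.$$

**Lemma 4.1.** *Every field satisfies*

$$\Big|\sum_\iota\|H\chi_\iota w\|^2-\|Hw\|^2\Big|\le Cn^{-2}\|w\|^2.$$

*The same holds for the family consisting of the two functions $\theta_3$ and $\theta':=(1-\theta_3^2)^{1/2}$.*

**Proof.** Regard either family as a map $\chi$ into the unit sphere of $\ell^2$. Then

$$|\chi(x)-\chi(x')|\le\frac Cn\log\Big(1+\frac{|x-x'|}{\min(\delta(x),\delta(x'))}\Big).\tag{4.1}$$

For the factors $\theta_i$ this holds because $\delta$ is 1-Lipschitz. Since $\rho_i\ge2^n\delta$ on the support of $\theta_i$, the other factors contribute at most $C\min(1,2^{-n}t)$ with $t=|x-x'|/\delta(x)$. By concavity, this is at most $C\log(1+t)/\log(1+2^n)$.

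Truncate $\mu$ smoothly at a large frequency. The resulting operator $\tilde H$ has an integrable kernel $\mathsf K$ with $|\mathsf K(x)|\le C|x|^{-d}$, uniformly in the truncation [22, Ch. VI]. We have

$$\sum_\iota(\tilde H\chi_\iota w,\chi_\iota w)-(\tilde Hw,w)=-\frac12\iint|\chi(x)-\chi(x')|^2\,\mathsf K(x-x')w(x')\cdot w(x)\,dx'dx.$$

By (4.1), the kernel on the right is at most $Cn^{-2}$ times

$$\mathsf k(x,x')=|x-x'|^{1/4-d}\big(\delta(x)^{-1/4}+\delta(x')^{-1/4}\big).$$

The faces of $\mathcal T_0$ lie in finitely many hyperplanes. Hence, for $0<s<1$, the mean of $\delta^{-s}$ over any ball of radius $r$ is at most $C_sr^{-s}$.

Consider $\int\mathsf k(x,x')\delta(x')^{-1/2}dx'$. The ball $|x-x'|\le\delta(x)/2$ contributes at most $C\delta(x)^{-1/2}$. The shell of radius $2^i\delta(x)$, $i\ge0$, contributes at most $C2^{-i/4}\delta(x)^{-1/2}$. By Schur's test, $\mathsf k$ defines an operator of norm at most $C$ on $L^2$. It remains to remove the truncation, using strong convergence of $\tilde H$ to $H$. $\square$

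**Proposition 4.1.** *Let $g\in\mathcal G(M)$ satisfy $g(x,ty)=t^2g(x,y)$ for $t\ge0$, and let $n$ be sufficiently large. If $F(w)\ge n^{-1}\|w\|^2$ for all simple fields, then $F(w)\ge-Cn^{-1}\|w\|^2$ for all fields.*

**Proof.** Condition (3.10) holds. Theorem 3.1, applied to $w/\|w\|$, gives the assertion for fields that vanish on $\{\delta<2^{-6n}\}$. By homogeneity and Lemma 4.1,

$$F(w)\ge\sum_\iota F(\chi_\iota w)-Cn^{-2}\|w\|^2.$$

So it suffices to treat one piece $z=\chi_\iota w$ with $i\ge4$. It is supported within distance $\rho=2\sqrt d\,\rho_i$ of a point $x_*\in B$. Put $t=2^{(i-4)n}$ and $r=t\rho=2\sqrt d\,2^{-2n}$.

Let $\lambda_a$ be the hat functions of $\mathcal T_0$, with Lipschitz constant $\Lambda_0$. The vertices with $\lambda_a(x_*)>\Lambda_0\rho$ span a nonempty face $\Gamma$, and every cell meeting the support of $z$ contains $\Gamma$. Let $x_\Gamma\in\Gamma$ have barycentric coordinates proportional to these $\lambda_a(x_*)$. On the support of $z$ we have $|\lambda_a(x)-\lambda_a(x_\Gamma)|\le C_0\rho$ for all $a$.

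Move $x_\Gamma$ towards the barycenter of $\Gamma$ by the fraction $2(d+1)C_0r$, and call the result $x_\Gamma'$. Set

$$\phi(x):=x_\Gamma'+t(x-x_\Gamma).$$

Let $x\in K$ lie in the support of $z$. The barycentric coordinates of $\phi(x)$ in $K$ equal $t\lambda_a(x)$ for $a\notin\Gamma$, and they are at least $C_0r$ for $a\in\Gamma$. Therefore

$$\phi(x)\in K,\qquad|\phi(x)-x|\le Cr,\qquad\delta(\phi(x))\ge c\min(t\delta(x),r)\ge2^{-6n}.$$

The field $\tilde z=t^{-d/2}z\circ\phi^{-1}$ has the same norm as $z$, and the case already proved applies to it. By homogeneity, the integrals of $g$ for $z$ and $\tilde z$ differ by at most $Cr\|z\|^2$.

The quadratic form with symbol $\mu_0$ takes the same value on both fields. Both are supported in balls of radius $r$, so their Fourier transforms are bounded by $Cr^{d/2}\|z\|$. Splitting at $|\zeta|=r^{-1/2}$ and using (2.3), we see that $\mu-\mu_0$ contributes at most $Cr^{1/2}\|z\|^2$. Hence

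$$F(z)\ge F(\tilde z)-C2^{-n}\|z\|^2\ge-\frac Cn\|z\|^2.\qquad\square$$

**Theorem 4.1.** *Let (A) and (C) hold. Then the constants (2.1) satisfy*

$$\gamma\ge\gamma_h-C|\log h|^{-1/26}.$$

**Proof.** For a field $w$ put

$$e^2:=\int_\Omega\Big(\operatorname{dist}(p,U_K)^2+|\sigma-A\xi+b(x,p)|^2\Big)dx+\|\xi\|_{\Omega'}^2+\|Hw\|^2\le C\|w\|^2,$$

$$I:=\int_\Omega\big(f(x,p,\xi)-\gamma_h|p|^2\big)\,dx,$$

where $K$ is the cell containing $x$.

Let $w$ be simple. Define $p_h\in Q_{ad,h}$ on each cell as a point of $U_K$ nearest to $\bar p$. By (2.5),

$$\|p-p_h\|_\Omega+\|\xi-DS_h(p_h)\|_\Omega\le C\big(e+n^{-2}\|w\|\big).$$

Since $j_h(p_h)\ge\gamma_h\|p_h\|^2$ and $|\gamma_h|\le C$, we get $I\ge-C(e+n^{-2}\|w\|)\|w\|$. By Young's inequality there is a constant $C_1$ such that

$$F(w):=e^2+\tau I+C_1\tau^2\|w\|^2\ \ge\ \tau^2\|w\|^2=n^{-1}\|w\|^2$$

for all simple fields.

This functional has the form (3.1), with a homogeneous integrand in $\mathcal G(C)$. Proposition 4.1 gives $F(w)\ge-C\tau^2\|w\|^2$ for all fields. For $p\in Q_{ad}$ take the field of Proposition 2.1(i). It has $e=0$ and $\|w\|\le C\|p\|$, so

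$$j(p)-\gamma_h\|p\|^2\ge-C\tau\|p\|^2.\qquad\square$$

**Remark 4.1.** Consider a linear-quadratic problem whose Hessian is the form $j$ of case (C). Let $q$ satisfy the first-order condition, and let $q_h$ be admissible with $q_h-q$ in the cone. By Taylor's formula, (1.3) then holds for that problem with $\gamma_h-C|\log h|^{-1/26}$ in place of $\gamma$. If $\gamma>0$, Remark 2.1 shows that this number is positive once the control mesh, and then the state space, are fine enough.

## 5. THE CASE OF BOUNDED CONTROL SETS

Here the control may enter the leading coefficients. The problem is not homogeneous, but coercivity of the state equation prevents concentration near the faces of $\mathcal T_0$.

**Theorem 5.1.** *Let (A) and (B) hold. For every $q\in Q_{ad}$ there is $q_h\in Q_{ad,h}$ with*

$$j_h(q_h)\le j(q)+C|\log h|^{-1/26}.$$

*In particular, (1.5) holds.*

**Proof.** For $y=(p,\xi,\sigma)$ put

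$$\ell(x,q,y):=|\sigma-A(x,q)\xi+b(x,q)|^2+\tau f(x,q,\xi).$$

We use (3.1) with

$$g(x,y):=\tau^2|y|^2+\begin{cases}\min_{q\in U_K}\ell(x,q,y),&x\in K\subset\overline\Omega,\\ |\xi|^2,&x\in\Omega'.\end{cases}$$

Both $g$ and the functions $\ell(\cdot,q,\cdot)$ belong to $\mathcal G(C)$. For every field, the minimum is attained by a measurable selection in $Q_{ad}$.

We first check (3.10). It is clear for $R\subset\Omega'$. For $R\subset\Omega$, let $\tilde q$ be such a selection. The left side of (3.10) is at least

$$\tfrac12e_0(\tilde q,w)^2-C\tau\|\xi\|^2-C|R|+\tau^2\|w\|^2.$$

By Proposition 2.1(ii), the first term absorbs the second.

Next let $w$ be the field of Proposition 2.1(i) for the given $q$. Then $\|w\|\le C$ and $F(w)\le\tau j(q)+C\tau^2$. Since $Hw=0$, Lemma 4.1 gives

$$\|H\theta_3w\|^2+\|H\theta'w\|^2\le Cn^{-2}.$$

On $\Omega$ we have $\theta'(\sigma-A\xi)=-\theta'b$. This function is bounded and supported on a set of measure at most $C2^{-3n}$. Hence $e_0(q,\theta'w)\le C/n$, and Proposition 2.1(ii) yields $\|\theta'w\|_\Omega\le C/n$. Because $1-\theta_3\le\theta'$ and $\xi=0$ on $\Omega'$, it follows that $F(\theta_3w)\le F(w)+C/n$.

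Theorem 3.1, applied to $\theta_3w$, now gives a simple field $w'=(p',\xi',\sigma')$ with

$$F(w')\le\tau j(q)+C\tau^2.\tag{5.1}$$

For a minimizing selection $\tilde q$ we have $\|\xi'\|_\Omega\le C(1+e(\tilde q,w'))$. Thus $F(w')\ge\tau^2\|w'\|^2-C\tau$, and (5.1) implies $\|w'\|^2\le C/\tau$.

On each cell of $\mathcal T_h$, with barycenter $x_T$, let $q_h$ minimize $\ell(x_T,\cdot,\bar w')$ over $U_K$. By (2.2) and (2.5), exchanging $(x,w')$ and $(x_T,\bar w')$ changes the integral of an integrand in $\mathcal G(C)$ by at most $Cn^{-2}(1+\|w'\|^2)\le C\tau^2$. With $e=e(q_h,w')$, (5.1) therefore gives

$$e^2+\tau\int_\Omega f(x,q_h,\xi')\,dx\le\tau j(q)+C\tau^2.$$

By (2.5), $\|\xi'-DS_h(q_h)\|_\Omega\le C(e+\tau)$, and $\|DS_h(q_h)\|\le C$. Consequently

$$\tau j_h(q_h)\le\tau j(q)+C\tau^2-e^2+C\tau(e+\tau)(1+e)\le\tau j(q)+C\tau^2.\tag{5.2}$$

Division by $\tau$ completes the proof. $\square$

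We return to the control error. Let $q_0\in Q_{ad}$ be a computed control, and choose $\mathcal T_0$ so that $q_0$ is constant on its cells. For a trial constant $0<\gamma_0\le M$ define

$$\eta_h:=j(q_0)-\inf_{p\in Q_{ad,h}}\Big\{j_h(p)-\frac{\gamma_0}2\|p-q_0\|^2\Big\}+C|\log h|^{-1/26}.$$

The term $j(q_0)$ involves one state equation, and for the reliability bound below any a posteriori upper bound may replace it.

**Corollary 5.1.** (control error) *Let (A) and (B) hold. Every $q\in Q_{ad}$ satisfies*

$$\frac{\gamma_0}2\|q-q_0\|^2+j(q_0)-j(q)\le\eta_h.\tag{5.3}$$

*In particular, every admissible control at least as good as $q_0$ lies within distance $(2\eta_h/\gamma_0)^{1/2}$ of it.*

*Conversely, suppose that $V_h=V$ and that some $q\in Q_{ad}$ satisfies $j(p)\ge j(q)+\gamma_0\|p-q\|^2$ on $Q_{ad}$. Then*

$$\eta_h\le2\big(j(q_0)-j(q)\big)+C|\log h|^{-1/26}.$$

**Proof.** For (5.3), apply Theorem 5.1 to the integrand $f-\frac{\gamma_0}2|q-q_0(x)|^2$. Under the growth condition, every $p\in Q_{ad}$ satisfies

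$$j(p)-\frac{\gamma_0}2\|p-q_0\|^2\ge j(q)-\gamma_0\|q-q_0\|^2\ge j(q)-\big(j(q_0)-j(q)\big).\qquad\square$$

Thus a wrong guess for $\gamma_0$ can make the estimator pessimistic, but never unreliable.

**Corollary 5.2.** (quasiconvex envelopes) *Let $\Omega$ be a simplex of $\mathcal T_0$. Let $W\in\mathcal G(M)$ be independent of $x$, with $W(y)\ge\alpha|y|^2-M$. Denote by $W^{qc}(0)=\inf_{u\in V}|\Omega|^{-1}\int_\Omega W(\nabla u)$ its quasiconvex envelope at zero. Then*

$$0\le\inf_{u_h\in V_h}\frac1{|\Omega|}\int_\Omega W(\nabla u_h)\,dx-W^{qc}(0)\le C|\log h|^{-1/26}.$$

**Proof.** Choose $u$ attaining the infimum up to $\tau$, so that $\|Du\|\le C$. Shrink its graph towards the barycenter of $\Omega$ by the factor $1-1/n$. This changes the energy by at most $C/n$, and $w=(0,Du,0)$ now vanishes on $\{\delta<c/n\}$.

Let $\xi_1$ denote the gradient block of $\xi$. Take $g=\tau W(\xi_1)+\tau^2|y|^2$ on $\Omega$ and $g=|\xi|^2+\tau^2|y|^2$ on $\Omega'$. Condition (3.10) holds because $W\ge-M$. Theorem 3.1 gives a simple field $w'$ with

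$$e^2+\tau\int_\Omega W(\xi_1')\,dx+\tau^2\|w'\|^2\le\tau|\Omega|W^{qc}(0)+C\tau^2,\qquad e^2:=\|\xi'\|_{\Omega'}^2+\|Hw'\|^2.$$

Hence $\|\xi_1'\|_\Omega\le C$ and $\|w'\|^2\le C/\tau$. By (2.4), some $u_h\in V_h$ satisfies $\|\nabla u_h-\xi_1'\|_\Omega\le C(e+\tau)$. Conclude as in (5.2). $\square$

The envelope at any other matrix is covered by translating $W$.

## 6. AN EXAMPLE

We show that a logarithmic term in (1.4) is necessary, even without constraints. Divide $\Omega=(0,1)^2$ by the rays at angles $\pi/6$ and $\pi/3$, and let $a=0,1,2$ on the three successive sectors. With $Q_{ad}=L^2(\Omega)^{2\times2}$ and $V=H^1_0(\Omega)^2$, consider

$$(\nabla u,\nabla v)=(p,\nabla v)\quad\forall v\in V,\qquad j(p)=\|p\|^2-\int_\Omega a\det\nabla u\,dx.$$

Hypotheses (A) and (C) hold. Functionals of this type are studied in [7].

**Proposition 6.1.** *For linear elements on quasi-uniform meshes,*

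$$\gamma=1-\frac1{2\sqrt3},\qquad\gamma_h\ge\gamma+c|\log h|^{-2}.$$

**Proof.** Write $u_1+iu_2$ as a function $U$ of $t=\log|x|$ and the angle $\phi\in(0,\pi/2)$. Let $\hat U(s,\phi)$ be its unitary Fourier transform in $t$. Put

$$\mathsf e(s)=\int\big(|\hat U_\phi|^2+s^2|\hat U|^2\big)d\phi,\qquad\mathsf b(s)=|\hat U(s,\pi/6)|^2+|\hat U(s,\pi/3)|^2.$$

Then $\|\nabla u\|^2=\int\mathsf e\,ds$. Since $\det\nabla u\,dx=\operatorname{Im}(\bar U_tU_\phi)\,dt\,d\phi$, integration by parts in $\phi$ gives $\int a\det\nabla u=\frac12\int s\,\mathsf b\,ds$.

Minimizing $\mathsf e$ for given values on the two rays yields the sharp bound $\mathsf e\ge|s|\,k(s)\,\mathsf b$, where

$$k(s)=\coth\frac{\pi|s|}6+\tanh\frac{\pi|s|}{12}=\sqrt3+\frac{(1-\sqrt3\,T)^2}{2T},\qquad T=\tanh\frac{\pi|s|}{12}.$$

Let $s_0>0$ correspond to $T=1/\sqrt3$. Then

$$\int_\Omega a\det\nabla u\,dx\le\frac{\|\nabla u\|^2}{2\sqrt3}-c\int\min\big(1,(|s|-s_0)^2\big)\,\mathsf e(s)\,ds.\tag{6.1}$$

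The constant $1/(2\sqrt3)$ is approached by the optimal profile times $e^{is_0t}$, cut off slowly in $t$ and translated into $\{t<0\}$. Since $\|\nabla u\|\le\|p\|$, with equality for $p=\nabla u$, this gives the value of $\gamma$.

For $u\in V_h$, use the Cauchy–Schwarz inequality where $t>\log h$, and the inverse estimate $\|\nabla u\|_\infty\le Ch^{-1}\|\nabla u\|$ where $t<\log h$. This gives

$$\mathsf e(s)^{1/2}\le C\int\|\nabla_{t,\phi}U(t,\cdot)\|\,dt\le C|\log h|^{1/2}\|\nabla u\|.$$

So at most half of $\int\mathsf e\,ds$ lies within distance $c/|\log h|$ of $\pm s_0$. The last term of (6.1) is then at least $c|\log h|^{-2}\|\nabla u\|^2$ in modulus. The discrete state also satisfies $\|\nabla u\|\le\|p\|$, and the bound for $\gamma_h$ follows. $\square$

For (1.5) we prove no lower bound on the error. The energy of the singularly perturbed Tartar square decays more slowly than any power [19], so an algebraic rate should not be expected there either.

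## 7. CONCLUSIONS

Under hypotheses on the data alone, scales below the mesh can lower a coercivity constant on a cone, or a global optimal value, by at most $C|\log h|^{-1/26}$. The second-order constant in estimates of the control error can therefore be certified without compactness. For bounded control sets, Corollary 5.1 dispenses with the second-order assumption altogether.

These certificates are not yet practical. They require global minima of nonconvex discrete problems, and the constant $C$ has not been evaluated. The best general exponent in (1.4) lies between $1/26$ and $2$, and its value remains open.

## REFERENCES

1. A. Ahmad Ali, K. Deckelnick, and M. Hinze. Global minima for semilinear optimal control problems. *Comput. Optim. Appl.*, 65, 2016.
2. G. Allaire. *Shape Optimization by the Homogenization Method*. Springer, 2002.
3. S. Bartels. Linear convergence in the approximation of rank-one convex envelopes. *M2AN*, 38, 2004.
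4. R. Becker. Estimating the control error in discretized PDE-constrained optimization. *J. Numer. Math.*, 14(3):163–185, 2006.
5. R. Becker, M. Innerberger, and D. Praetorius. Adaptive FEM for parameter-errors in elliptic linear-quadratic parameter estimation problems. arXiv:2111.03627.
6. C. Bernardi, M. Costabel, M. Dauge, and V. Girault. Continuity properties of the inf-sup constant for the divergence. arXiv:1510.03978.
7. J. Bevan, M. Kružík, and J. Valdman. Hadamard's inequality in the mean. *Nonlinear Anal.*, 243, 2024.
8. D. L. Burkholder. Boundary value problems and sharp inequalities for martingale transforms. *Ann. Probab.*, 12, 1984.
9. T. Chaumont-Frelet. Guaranteed stability bounds for second-order PDE problems satisfying a Gårding inequality. arXiv:2601.00404.
10. M. Chipot. The appearance of microstructures in problems with incompatible wells and their numerical approach. *Numer. Math.*, 83, 1999.
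11. H. L. Cycon, R. G. Froese, W. Kirsch, and B. Simon. *Schrödinger Operators*. Springer, 1987.
12. P. Hege, M. Moscolari, and S. Teufel. Computing the spectrum and pseudospectrum of infinite-volume operators from local patches. arXiv:2403.19055.
13. T. Hytönen. The sharp weighted bound for general Calderón–Zygmund operators. *Ann. of Math.*, 175, 2012.
14. N. V. Krylov. On the rate of convergence of finite-difference approximations for Bellman's equations with variable coefficients. *Probab. Theory Related Fields*, 117, 2000.
15. X. Liu. Verified two-sided bounds for the inf-sup constant of the divergence on planar polygons, arXiv:2611.31734; and on rectangular polyhedra, arXiv:2611.36813.
16. S. Müller. Rank-one convexity implies quasiconvexity on diagonal matrices. *Int. Math. Res. Not.*, 1999.
17. F. Nazarov, S. Treil, and A. Volberg. The Tb-theorem on non-homogeneous spaces. *Acta Math.*, 190, 2003.
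18. A. Rösch and D. Wachsmuth. Numerical verification of optimality conditions. *SIAM J. Control Optim.*, 47, 2008.
19. A. Rüland and A. Tribuzio. On the energy scaling behaviour of a singularly perturbed Tartar square. *Arch. Ration. Mech. Anal.*, 243, 2022.
20. L. R. Scott and S. Zhang. Finite element interpolation of nonsmooth functions satisfying boundary conditions. *Math. Comp.*, 54, 1990.
21. E. M. Stein. *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press, 1970.
22. E. M. Stein. *Harmonic Analysis*. Princeton University Press, 1993.
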